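# Critical Power Ratio and Cost Growth for State-Based Power Scheduling under Adaptive DoS Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denial-of-service (DoS) attacker that overhears acknowledgments can concentrate its energy on prolonging outages. This paper determines how much transmission power a linear-quadratic-Gaussian control loop needs to withstand it. Packets are lost according to a Gaussian-tail function $F$ of the signal-to-interference-plus-noise ratio. The attacker is adaptive and sees all delivered packets, but sees neither the undelivered states nor the transmission powers. Both sides have budgets on expected power, and the scheduler measures the attack energy either immediately or one step late. For plants of any order, we find the critical ratio of the budgets. Above it, the minimax cost is bounded independently of the attacker's peak power. Below it, the cost grows as a power of that peak, and we find the exact exponent. For the average cost with immediate measurement, the critical ratio $s$ solves $F(s)=\min_j|\lambda_1\cdots\lambda_j|^{-2/(j+2)}$, where the $\lambda_i$ are the plant eigenvalues in order of decreasing modulus. The lower bounds hold for all causal schedulers and controllers. The upper bounds use a linear controller and a deterministic scheduler whose peak power is at most a constant multiple of the peak interference. Schedulers that ignore the state need $F(s)\le|\lambda_1|^{-2}$, so state-based scheduling stabilizes plants that no variance-based scheduler can stabilize with the same budget.

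## I. Introduction

Wireless control systems close their feedback loops over links that lose packets. When the full state is transmitted and losses are independent with probability $q$, mean-square stabilization is governed by the condition $q\rho(A)^2<1$, where $\rho(A)$ is the spectral radius of the plant [2]. A sensor can reduce $q$ by spending more power. It can also choose that power according to the current estimation error [3], [4]. Such scheduling is called state-based, whereas variance-based scheduling uses only the history of the channel.

Wang, Gao and Hirche [1] co-design a controller and a state-based power scheduler under DoS attack. Their attack energies are bounded, independent and identically distributed (i.i.d.), and their infinite-horizon analysis assumes a condition of the form $q\rho(A)^2<1$. They leave open the design of schedulers for unknown or evolving attacks. Against such attacks, the first question is how much power is needed to keep the cost bounded at all.

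Strategic attackers have mostly been studied against schedulers that do not read the state. The games in [5], [6] are played on the error covariance or the holding time, and [7] optimizes an acknowledgment-based attack against a fixed transmission power. Lu and Quevedo [8] solve a co-design game against an attacker that overhears acknowledgments, with the scheduler located at the controller. Their Remark 5 explains that moving it to the sensor destroys separation and makes estimation nonlinear. State-based transmission against a jammer is treated in [9] for a single stage.

On stabilization, the closest work is that of Cetinkaya, Ishii and Hayakawa [10]. For a fixed transmission power, they show that an arbitrarily small average jamming power can destabilize a disturbed plant. They give sufficient stability conditions when the attacker cannot accumulate energy, and list time-varying transmission power as future work.

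In this work, we keep the plant and channel models of [1] and let the attacker adapt to everything that reaches the controller. The undelivered states and the transmission powers remain hidden from it. The scheduler learns the attack energy with a delay of at most one step. Let $\bar s$ be the ratio of the two expected-power budgets and $\gamma\in(0,1]$ the discount factor. The contributions are as follows.

1. We show that the minimax cost is bounded uniformly in the attacker's peak power if
$$\gamma\max_{j,t}\ t\,|\lambda_1\cdots\lambda_j|^{2/j}F(t\bar s)^{1+2/j}$$
is less than one, and is unbounded if it exceeds one. Here $t=1$ under immediate measurement, and $t$ ranges over $(0,1]$ under delayed measurement.
2. We determine, for every $\bar s$, the exponent with which the minimax cost grows in the attacker's peak power.
3. When $\gamma\rho(A)^2>1$, we prove that variance-based scheduling requires a strictly larger ratio.

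To our knowledge, neither the threshold nor the exponent was known.

The threshold has a geometric explanation. By matching the expected transmission power, the attacker can force an outage of length $k$ with probability about $q^k$, where $q=F(\bar s)$. A state-based scheduler can still choose which noise realizations suffer that outage. At best they fill a ball in the $j$ most unstable directions, of radius about $(q|\lambda_1\cdots\lambda_j|)^{k/j}$. The difficulty is that $F$ is convex, so varying the power with the state wastes energy. Our scheduler selects realizations almost optimally while keeping the power almost independent of the state.

Several ingredients have earlier sources. Volume bounds are standard in data-rate theorems [11]. Pulsed jamming is classical [12], and concave majorants of the dropout curve appear in [10]. We use a variance inequality for radial log-concave laws [13]. Our energy accounts follow the ideas of proportional betting and wealth splitting [14], [15]. Bounding a defender's spending by the attacker's is the aim of resource-competitive analysis [16].

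Section II states the model and the problems. Section III proves the lower bounds, and Section IV constructs the co-design. Section V derives the main theorems. Section VI gives a numerical example, and Section VII concludes.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $x_{0:k}=(x_0,\dots,x_k)$, $y^+=\max\{y,0\}$ and $\log^+y=(\log y)^+$. Expectation is $\mathbf E$, and $Q_f$ is the standard normal tail function.

## II. Preliminaries

### A. System model

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\tag{1}$$
where the $w_k\sim\mathcal N(0,W)$ are i.i.d. and $x_0\sim\mathcal N(\bar x_0,X_0)$. The stage cost is $x_k^\top Qx_k+u_k^\top Ru_k$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $\rho:=\rho(A)>1$, and $W,Q,R$ are positive definite.

Order the eigenvalues of $A$, with multiplicity, so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. Put
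$$\Lambda_j=|\lambda_1\cdots\lambda_j|^{1/j},\qquad 1\le j\le n.$$
Let $D_j(N)$ be the product of the $j$ largest singular values of $A^N$. We will use
$$\Lambda_j^{jN}\le D_j(N)\le\big((1+\varepsilon)\Lambda_j\big)^{jN}.\tag{2}$$
The first inequality is Weyl's [17] and holds for all $N\ge1$. The second holds for each $\varepsilon>0$ and all large $N$. It is Gelfand's formula for the $j$th exterior power of $A$, which is nilpotent if $\Lambda_j=0$.

### B. Network model

In slot $k$, the sensor sends $x_k$ with power $p_k\ge0$ and the attacker emits energy $a_k\ge0$. Delivery is indicated by $\delta_k=1$. The packet is lost exactly when
$$\omega_k\le F\Big(\frac{p_k}{a_k+\sigma^2}\Big),\qquad F(y)=2Q_f(\sqrt{\alpha y}),\tag{3}$$
where $\alpha,\sigma^2>0$ and the $\omega_k$ are i.i.d. uniform on $[0,1]$. We choose the unit of power so that $\sigma^2=1$.

The function $F$ is positive and decreases strictly from $F(0)=1$ to zero. The map $v\mapsto F(v^2)$ is convex and log-concave on $[0,\infty)$. Since the square root is concave, $F$ is also convex.

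As in [1], the controller receives $z_k=x_{k-1}$ if $\delta_{k-1}=1$ and $z_k=\emptyset$ otherwise, with $z_0=\emptyset$. The attacker, controller and scheduler have the information sets
$$\mathcal I_k^a=\{z_{0:k},\delta_{0:k-1},a_{0:k-1}\},\qquad \mathcal I_k^c=\mathcal I_k^a\cup\{a_k\},\qquad \mathcal I_k^p=\{x_{0:k},\delta_{0:k-1},a_{0:k-d}\}.\tag{4}$$
The measurement delay is $d\in\{0,1\}$. The case $d=0$ is the known-attack case of [1].

Policies are arbitrary measurable functions of these sets. The attacker may use a private random seed, and the scheduler and controller may share a secret seed. The seeds, $x_0$, $(w_k)$ and $(\omega_k)$ are mutually independent. A scheduler is *variance-based* if it does not use $x_{0:k}$.

For $\gamma\in(0,1]$ and a nonnegative process $(v_k)$, define
$$\langle v\rangle=\limsup_{T\to\infty}\frac1{\Gamma_T}\sum_{k<T}\gamma^k\mathbf E[v_k],\qquad \Gamma_T=\sum_{k<T}\gamma^k.\tag{5}$$
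This is a normalized discounted sum when $\gamma<1$ and a long-run average when $\gamma=1$. Fix budgets $\bar p,\bar a>0$ and write $\bar s=\bar p/\bar a$.

**Assumption 2.** The attacker knows the policies of the scheduler and controller. It may use any policy based on $\mathcal I_k^a$ and its seed for which $a_k\le a_{\max}$ and $\langle a\rangle\le\bar a$. Such attacks are called *admissible*. The value $a_{\max}=\infty$ means that there is no peak limit.

A pair $(f,\pi)$ of control and scheduling policies is *feasible* if $\langle p\rangle\le\bar p$ under every admissible attack. The minimax cost is
$$J_d^*(a_{\max})=\inf_{(f,\pi)\text{ feasible}}\ \sup_{\text{admissible attacks}}\ \langle x^\top Qx+u^\top Ru\rangle.\tag{6}$$
Let $J_d^{\rm v}(a_{\max})$ be the same quantity with $\pi$ restricted to be variance-based. Both are nondecreasing in $a_{\max}$. Both are bounded away from zero, because $\mathbf E|x_k|^2\ge\operatorname{tr}W$ for $k\ge1$.

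Definition (6) imposes no peak limit on $p_k$, so our lower bounds also hold under any such limit. The scheduler that we construct satisfies $p_k\le C(1+a_{\max})$, with $C$ independent of $a_{\max}$.

**Problem 1** (Critical ratio). Find the ratio $\bar s$ that separates finite from infinite values of $J_d^*(\infty)$. For $\gamma=1$, finiteness means mean-square stabilizability in the time-average sense.

**Problem 2** (Cost growth). Find the growth exponent of $J_d^*(a_{\max})$ as $a_{\max}\to\infty$.

## III. Lower bound

We first show that an outage of given probability cannot be confined to arbitrarily small errors. The event in the next lemma may depend on the noise in any way, so the lemma covers signaling through missing packets.

**Lemma 1.** There is $c>0$, depending only on $n$ and $W$, with the following property. Let $w\sim\mathcal N(0,W)$, let $\xi$ be a random vector independent of $w$, and let $\mathcal O$ be any event. Then, for all $N\ge1$ and $1\le j\le n$,
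$$\mathbf E\big[|A^Nw+\xi|^2\,\mathbf 1_{\mathcal O}\big]\ge c\,\Lambda_j^{2N}\Pr(\mathcal O)^{1+2/j}.$$

**Proof.** We may assume $\Lambda_j>0$. Project $A^Nw$ onto the first $j$ left singular vectors of $A^N$. The projection has density at most $c_1^j/D_j(N)$, where $c_1=(2\pi\lambda_{\min}(W))^{-1/2}$. Conditioning on $\xi$ and using (2) gives
$$\Pr(|A^Nw+\xi|\le h)\le(2c_1h\Lambda_j^{-N})^j.$$
Choose $h$ so that the right side equals $\Pr(\mathcal O)/2$. The expectation is then at least $h^2\Pr(\mathcal O)/2$. ∎

Next, we construct an attack that uses only the acknowledgments.

**Proposition 1.** Let Assumptions 1 and 2 hold, and put $\mathcal T_0=\{1\}$ and $\mathcal T_1=(0,1]$. Fix $s>\bar s$ and $t\in\mathcal T_d$, and let $q=F(ts)$. There is $c>0$ such that, whenever $a_{\max}<\infty$ and an integer $\ell\ge2$ satisfy
$$(a_{\max}-1)(\gamma tq)^\ell\ge\bar a\ell,\tag{7}$$
we have
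$$J_d^*(a_{\max})\ge\frac c\ell\,\Lambda_j^{2(\ell-1)}\big(\gamma tq^{1+2/j}\big)^\ell,\qquad 1\le j\le n,\tag{8}$$
$$J_d^{\rm v}(a_{\max})\ge\frac c\ell\,\rho^{2(\ell-1)}(\gamma tq)^\ell.\tag{9}$$

**Proof.** Fix a feasible pair. We build the attack recursively in time.

Divide time into windows of length $\ell$, starting at the times $\tau=0,\ell,2\ell,\dots$. The window at $\tau$ has weight $G_\tau=\gamma^\tau\Gamma_\ell$. Its *allowance* for the spending $\sum\gamma^k\mathbf E[a_k]$ is $\bar aG_\tau$.

The attacker tosses independent coins $\eta_k$ with $\Pr(\eta_k=1)=t$. Within a window, let $\mathcal O_l$ be the event that $\eta_i=1$ and $\delta_i=0$ for all $\tau\le i<\tau+l$. In slot $k=\tau+l$, the attacker uses a level $\tilde a$ on $\mathcal O_l\cap\{\eta_k=1\}$ and is silent otherwise. The level is drawn independently of the past.

*Step 1: One slot.* Suppose that some allowance remains and that $\Pr(\mathcal O_l)\ge(tq)^l$. We choose the law of $\tilde a\in[0,a_{\max}]$ so that
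$$\mathbf E[p_k]\ge s\,\mathbf E[a_k]\tag{10}$$
and at least one of the following holds:

- (a) $\Pr(\mathcal O_{l+1}\mid\mathcal O_l)\ge tq$;
- (b) $\tilde a\ge a_{\max}-1$.

For $d=1$, let $P=\mathbf E[p_k\mid\mathcal O_l]$ and $\tilde a=\min\{P/(ts),a_{\max}\}$. Then (10) holds. If the minimum is $a_{\max}$, we have (b). Otherwise, since $p_k$ is chosen without knowledge of $\eta_k$, Jensen's inequality gives
$$\Pr(\mathcal O_{l+1}\mid\mathcal O_l)\ge tF\big(P/(\tilde a+1)\big)\ge tq.$$

For $d=0$, we have $t=1$. For integers $0\le i\le a_{\max}$, let $P(i)$ be the conditional mean of $p_k$ given $\mathcal O_l$ when level $i$ is used. Each $P(i)$ is finite. Otherwise, using level $i$ with a small probability and then stopping would be an admissible attack with $\langle p\rangle=\infty$.

If $P(i)>si$ for all $i$, use the largest integer level, which gives (10) and (b). Otherwise, let $i$ be the first index with $P(i)\le si$. If $i=0$, take $\tilde a=0$. Then $p_k=0$ on $\mathcal O_l$, and (10) and (a) hold. If $i\ge1$, randomize between $i-1$ and $i$ so that $\mathbf E[p_k\mid\mathcal O_l]=s\mathbf E[\tilde a]$. This gives (10). Since $\tilde a\le i\le\tilde a+1$, Jensen's inequality gives
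$$\Pr(\mathcal O_{l+1}\mid\mathcal O_l)\ge F\big(s\mathbf E[\tilde a]/i\big)\ge q.$$

*Step 2: The budgets.* If a slot would bring the spending to the allowance or beyond, the attacker carries it out only with the probability that meets the allowance exactly. It then stays silent for the rest of the window. This preserves (10). Call such a window *exhausted*, and note that this is a deterministic property of the window.

In case (b), the slot alone would cost at least $\gamma^{\tau+l}t(tq)^l(a_{\max}-1)$, which is at least $\bar aG_\tau$ by (7). Hence every window that is not exhausted satisfies $\Pr(\mathcal O_\ell)\ge(tq)^\ell$.

The attack is admissible, because its spending before time $T$ is at most $\bar a\Gamma_{T+\ell}$ and $\Gamma_{T+\ell}/\Gamma_T\to1$. By (10), the scheduler spends at least $s\bar aG_\tau$ in an exhausted window. Feasibility therefore implies, as $T\to\infty$ through multiples of $\ell$,
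$$\liminf_T\frac1{\Gamma_T}\sum_{\substack{\tau<T\\ \text{not exhausted}}}G_\tau\ \ge\ 1-\frac{\bar s}{s}>0.$$

*Step 3: The cost.* Consider a window that is not exhausted. On $\mathcal O_\ell$, no packet is delivered, so the controls in the window coincide with functions of $\mathcal I_\tau^a$ and the seeds. Hence $x_{\tau+\ell}=A^{\ell-1}w_\tau+\xi$ on $\mathcal O_\ell$, where $\xi$ and the coins are jointly independent of $w_\tau$.

Condition on all $\ell$ coins of the window being one. This has probability $t^\ell$, and the conditional probability of $\mathcal O_\ell$ is at least $q^\ell$. Lemma 1 gives
$$\mathbf E|x_{\tau+\ell}|^2\ge c\,t^\ell\Lambda_j^{2(\ell-1)}q^{\ell(1+2/j)}.$$
Multiply by $\gamma^{\tau+\ell}\ge\gamma^\ell G_\tau/\ell$ and sum over these windows. Since $Q$ is positive definite, Step 2 yields (8).

For a variance-based scheduler, the whole process $(p_k,a_k,\delta_k)$ is a function of the seeds and $(\omega_k)$. Then $(\xi,\mathbf 1_{\mathcal O_\ell})$ is independent of $w_\tau$, and
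$$\mathbf E|x_{\tau+\ell}|^2\ge\Pr(\mathcal O_\ell)\,\mathbf E|A^{\ell-1}w_\tau|^2\ge(tq)^\ell\lambda_{\min}(W)\rho^{2(\ell-1)}.$$
The same summation yields (9). ∎

## IV. Co-design

Throughout this section, fix $s\in(0,\bar s)$ and $r\in(0,1]$ such that
$$\gamma t\,\Lambda_j^{2r}F(ts)^{1+2r/j}<1\qquad\text{for all }1\le j\le n,\ t\in\mathcal T_d.\tag{11}$$
The case $r=1$ will give a bounded cost. Smaller values of $r$ will give the growth exponent. Put $b_k=a_k+1$ and $b_{\max}=a_{\max}+1$. Constants denoted by $C$ may change between occurrences, but never depend on $a_{\max}$, the attack or the time horizon.

### A. Control law

Choose $L$ so that $A-BL$ is Schur stable, and set
$$u_k=-L\hat x_k,\qquad \hat x_{k+1}=A\big(\delta_kx_k+(1-\delta_k)\hat x_k\big)+Bu_k,\qquad \hat x_0=\bar x_0.\tag{12}$$
The scheduler knows the error $e_k=x_k-\hat x_k$, which obeys $e_{k+1}=(1-\delta_k)Ae_k+w_k$. Since $x_{k+1}=(A-BL)x_k+BLe_k+w_k$, there is $\kappa<1$ such that
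$$|x_k|^2\le C\Big(\kappa^k|x_0|^2+\sum_{i<k}\kappa^{k-i}\big(|e_i|^2+|w_i|^2\big)\Big).$$
Summing with weights $\gamma^k$ gives
$$\langle x^\top Qx+u^\top Ru\rangle\le C\big(1+\langle|e|^2\rangle\big).\tag{13}$$

### B. Power scheduling by rank

A *cycle* starts at time zero and after each delivery. The scheduler is silent in the first $T_0\ge1$ slots of a cycle. It then runs an *active phase* until a packet is delivered.

Condition on the starting time $\tau$ of a cycle, on $\mathcal I_\tau^a$, and on the attacker's seed. The error $e_\tau$, which equals $w_{\tau-1}$ or $x_0-\bar x_0$, is independent of these data. So are the later noise and channel variables. Until the next delivery the attacker observes only failures, so its energies follow a sequence fixed by the conditioning.

It therefore suffices to study one active phase against an arbitrary deterministic sequence $b_k\in[1,b_{\max}]$. We restart the clock at the beginning of the phase. Then $e_0$ is a nondegenerate centered Gaussian vector, with one of two known covariances according to whether this is the first cycle.

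Let $\mathcal O_k$ now denote the event that slots $0,\dots,k-1$ all fail, and define the deterministic numbers
$$M_k=\gamma^k\Pr(\mathcal O_k),\qquad V_k=\mathbf E[|e_k|^2\mid\mathcal O_k],\qquad P_k=\mathbf E[p_k\mid\mathcal O_k].$$
The scheduler can compute $M_k$, and the conditional law of the errors given $\mathcal O_k$, from the measured values $b_{0:k-1}$.

Divide the phase into blocks of $N$ slots. At the start $k_0$ of a block, the scheduler computes the *rank* $U$. This is the distribution function of $|A^Ne_{k_0}|$ given $\mathcal O_{k_0}$, evaluated at the realized value. The error has a density and $A^N\ne0$, so $U$ is uniform on $[0,1]$ given $\mathcal O_{k_0}$. Within the block, the power is
$$p_k=P_k\,\frac{U^{2/\nu}}{\mathbf E[U^{2/\nu}\mid\mathcal O_k]},\tag{14}$$
where $\nu\ge2$. The mean powers $P_k$ will be chosen in Section IV-C.

The following lemma is the main step. For large $\nu$, rule (14) loses almost no reliability compared with constant power. At the same time, it shrinks the undelivered error at the rate allowed by Lemma 1.

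**Lemma 2.** Suppose that (14) is used, with deterministic $P_k\ge0$, up to the end of the block starting at $k_0$. Let $\mu=\Pr(\mathcal O_{k_0+N}\mid\mathcal O_{k_0})$. Then, in every slot of this block,
$$\Pr(\mathcal O_{k+1}\mid\mathcal O_k)\le F(P_k/b_k)+\nu^{-1/2}.\tag{15}$$
Moreover,
$$V_{k_0+N}\le C_\nu V_{k_0}\max_{1\le j\le n}\big(\mu D_j(N)\big)^{2/j}+W_N,\tag{16}$$
where $W_N=\sum_{i<N}\operatorname{tr}\big(A^iW(A^i)^\top\big)$ and $C_\nu\ge1$ depends only on $n$ and $\nu$.

**Proof.** *Step 1: The power is nearly constant.* Given $\mathcal O_{k_0}$ and $U=u$, the probability of $\mathcal O_k$ is a product of terms $F(c_iu^{2/\nu})$ with constants $c_i\ge0$. By log-concavity, it equals $\exp(-H(u^{1/\nu}))$, where $H$ is smooth, convex and nondecreasing, with $H(0)=0$.

In this step, all expectations are conditional on $\mathcal O_k$. The variable $Y=U^{1/\nu}$ has density $\varphi(y)\propto y^{\nu-1}\exp(-H(y))$ on $[0,1]$. Integration by parts gives
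$$\mathbf E[YH'(Y)]=\nu-\varphi(1),\qquad \mathbf E[Y^2H'(Y)]=(\nu+1)\mathbf E[Y]-\varphi(1).$$
Both $y$ and $H'(y)$ are nondecreasing. Chebyshev's association inequality, applied under the law weighted by $Y$, gives
$$\mathbf E[Y^2H'(Y)]\,\mathbf E[Y]\ge\mathbf E[YH'(Y)]\,\mathbf E[Y^2].$$
Since $\mathbf E[Y]\ge\mathbf E[Y^2]$, we obtain $(\nu+1)(\mathbf E[Y])^2\ge\nu\mathbf E[Y^2]$. This is the variance inequality used in [13].

Thus $\tilde Y=Y/\sqrt{\mathbf E[Y^2]}$ satisfies $\mathbf E[(1-\tilde Y)^2]=2-2\mathbf E[\tilde Y]\le1/\nu$. For every $y\ge0$, the map $v\mapsto F(yv^2)$ is convex, nonincreasing and equal to one at zero. Hence
$$F(y\tilde Y^2)\le F(y)+(1-\tilde Y)^+.$$
Take $y=P_k/b_k$ and apply the Cauchy–Schwarz inequality to obtain (15).

*Step 2: Large ranks rarely survive.* Let $S(u)=\exp(-H(u^{1/\nu}))$ be the probability above for $k=k_0+N$. It is nonincreasing and has integral $\mu$, so $S(u)\le\mu/u$. If $3\mu\le1$, it follows that $H((3\mu)^{1/\nu})\ge1$. Convexity then gives $H(u^{1/\nu})\ge(u/(3\mu))^{1/\nu}$ for $u\ge3\mu$. Therefore, in all cases,
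$$S(u)\le\exp\Big(1-\big(u/(3\mu)\big)^{1/\nu}\Big)\le c_\nu\max\{1,u/\mu\}^{-4},\qquad 0\le u\le1,\tag{17}$$
where $c_\nu\ge1$ depends only on $\nu$.

*Step 3: Small ranks have small errors.* Let $\zeta=(e_0,w_0,\dots,w_{k_0-1})$, a nondegenerate centered Gaussian vector. Let $\mathcal K$ be a symmetric convex set and $g$ a nonzero linear functional. Marginals of log-concave functions are log-concave by Prékopa's theorem [18]. The density of $g(\zeta)$ restricted to $\{\zeta\in\mathcal K\}$ is therefore even and log-concave, hence nonincreasing on $[0,\infty)$. Consequently,
$$\Pr(\zeta\in\mathcal K,\ |g(\zeta)|\le\vartheta y)\ge\vartheta\Pr(\zeta\in\mathcal K,\ |g(\zeta)|\le y),\qquad 0\le\vartheta\le1.\tag{18}$$

During an outage, the errors are linear in $\zeta$. Hence $\Pr(\mathcal O_{k_0}\mid\zeta)$ is a product of nonincreasing functions of seminorms of $\zeta$, one for each earlier block. Writing each factor as an integral over its level sets expresses this product as a mixture of indicators of symmetric convex sets. Thus (18) also holds conditionally on $\mathcal O_{k_0}$. We work under this conditioning for the rest of the proof and write $e=e_{k_0}$ and $V=V_{k_0}$.

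Let $\varsigma_1\ge\dots\ge\varsigma_n$ be the singular values of $A^N$, with right singular vectors $v_i$. By Markov's inequality, the box $\{|v_i^\top e|\le\sqrt{2V}\text{ for all }i\}$ has probability at least $1/2$. For $h>0$, shrink its $i$th side by the factor $\min\{1,h/\varsigma_i\}$, applying (18) once for each side. This gives
$$\Pr\big(|A^Ne|^2\le2nVh^2\big)\ge\tfrac12\prod_i\min\{1,h/\varsigma_i\}.$$
The product is either $1$ or $h^j/D_j(N)$ for some $j$. For $0<u\le1/2$, the choice $h=\max_j(2uD_j(N))^{1/j}$ therefore makes the right side at least $u$. This bounds the $u$-quantile of $|A^Ne|$, so almost surely
$$|A^Ne|^2\le8nV\max_j\big(UD_j(N)\big)^{2/j}\qquad\text{on }\{U\le1/2\}.\tag{19}$$

*Step 4: The second moment.* The powers within the block do not depend on the noise that enters during it. Hence
$$V_{k_0+N}=\mu^{-1}\mathbf E\big[|A^Ne|^2S(U)\big]+W_N.$$
Put $\Xi=\max_j(\mu D_j(N))^{2/j}$. The right side of (19) is at most $8nV\Xi\max\{1,U/\mu\}^2$. By (17), the event $\{U\le1/2\}$ contributes at most
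$$8nc_\nu V\Xi\,\mu^{-1}\int_0^\infty\max\{1,u/\mu\}^{-2}\,du=16nc_\nu V\Xi.$$
On $\{U>1/2\}$ we have $S(U)\le16c_\nu\mu^4$. This event contributes at most $16c_\nu\mu^3\varsigma_1^2V\le16c_\nu V\Xi$. Thus (16) holds with $C_\nu=16(n+1)c_\nu$. ∎

### C. Choice of the mean power

When $d=1$, the scheduler must choose $P_k$ before it sees $b_k$. The following bound lets it charge an unreliable slot to the energy that the attacker spent in that slot.

**Lemma 3.** For each $m\ge1$, there are $c_0\ge0$ and $c_1>0$ such that
$$c_0+c_1\le\max_{0<t\le1}tF(ts)^m\qquad\text{and}\qquad F(y)^m\le c_0+c_1s/y\quad\text{for all }y>0.$$

**Proof.** Let $\psi(x)=F(s/x)^m$ for $x>0$, with $\psi(0)=0$. In terms of $v=\sqrt{\alpha s/x}$, the derivative $\psi'(x)$ is a constant multiple of $v^3\exp(-v^2/2)Q_f(v)^{m-1}$. This is strictly log-concave in $v$, so $\psi'$ first increases strictly and then decreases strictly.

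The ratio $\psi(x)/x$ tends to zero at both ends of $(0,\infty)$, and so has a maximizer $x^*$. If $x^*\ge1$, take $c_0=0$ and $c_1=\psi(x^*)/x^*$, which corresponds to $t=1/x^*$.

Suppose that $x^*<1$. We have $\psi'(x^*)=\psi(x^*)/x^*$, and by the mean value theorem $\psi'$ also takes this value before $x^*$. Hence $\psi$ is concave on $[x^*,\infty)$. Replacing $\psi$ by its chord on $[0,x^*]$ gives a concave increasing majorant. Its tangent $c_0+c_1x$ at $x=1$ has $c_0\ge0$, $c_1>0$ and $c_0+c_1=F(s)^m$. ∎

Define
$$(g_0,m_0)=(\gamma,1),\qquad (g_j,m_j)=\big(\gamma\Lambda_j^{2r},\,1+2r/j\big)\quad\text{for }1\le j\le n.$$
By (11), we can fix $\nu\ge2$ and $\theta\in(0,1)$ such that
$$g_j\Big(\max_{t\in\mathcal T_d}tF(ts)^{m_j}+3\nu^{-1/2}\Big)\le\theta,\qquad 0\le j\le n.$$
The maxima are attained, since each expression tends to zero as $t\to0$. Write $q_k=\Pr(\mathcal O_{k+1}\mid\mathcal O_k)$. Because $1\le m_j\le3$, inequality (15) gives $q_k^{m_j}\le F(P_k/b_k)^{m_j}+3\nu^{-1/2}$.

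The scheduler keeps a *credit*, which starts each active phase at $Z_0=1$ and evolves as
$$Z_{k+1}=Z_k+M_k(sb_k-P_k).\tag{20}$$

*Immediate measurement ($d=0$).* Set $P_k=sb_k$ and $\beta=0$. The credit stays equal to one, and $g_jq_k^{m_j}\le\theta$ for all $j$.

*Delayed measurement ($d=1$).* For each $j=0,\dots,n$, apply Lemma 3 with $m=m_j$ and put $\beta_j=c_1/(c_0+c_1+3\nu^{-1/2})\in(0,1)$. Let $\beta=\max_j\beta_j$. At the start of every block, split the credit equally into accounts $Z^0,\dots,Z^n$. Within the block, set
$$P_k=\frac1{M_k}\sum_{j=0}^n\beta_jZ_k^j,\qquad Z_{k+1}^j=Z_k^j\Big(1-\beta_j+\beta_j\frac{sb_k}{P_k}\Big).\tag{21}$$
Here $P_k$ does not use $b_k$. The accounts stay positive, and their sum obeys (20). By Lemma 3, whatever the value of $b_k$,
$$g_jq_k^{m_j}\le\theta\,Z_{k+1}^j/Z_k^j.\tag{22}$$

In either case, use (2) to fix $N$ so large that
$$\gamma^ND_j(N)^{2r/j}\le\theta^{-N/2}g_j^N\quad(1\le j\le n),\qquad (n+1)C_\nu\theta^{N/2}\le\tfrac12.\tag{23}$$

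Two further rules complete the scheduler.

- **Pause.** Fix $\mu_*\in(0,1)$ with $\mu_*\max_jg_j^N\le(\theta(1-\beta))^N$. Once $\Pr(\mathcal O_k\mid\mathcal O_{k_0})\le\mu_*$ within a block, set $P_k=0$ and freeze the credit for the rest of that block.
- **Switch.** Fix $K\ge1$ with $F(K)\|A\|^2\le1/2$. At the first block start where $2Kb_{\max}M_{k_0}\le Z_{k_0}$, abandon (14) and use $p_k=Kb_{\max}$ until delivery. This never occurs at $k_0=0$, or when $a_{\max}=\infty$.

**Proposition 2.** Let Assumptions 1 and 2 and condition (11) hold. There are $T_0$ and $C$ such that, for every finite $a_{\max}$, the co-design above is feasible and satisfies
$$p_k\le Cb_{\max},\qquad \langle x^\top Qx+u^\top Ru\rangle\le Cb_{\max}^{1/r-1}$$
under every admissible attack. If $r=1$, it is also feasible for $a_{\max}=\infty$, with cost at most $C$.

**Proof.** When $r=1$, we read $b_{\max}^{1/r-1}$ as $1$.

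*Step 1: The credit over one block.* Every block run under (14) satisfies
$$g_j^N\mu^{m_j}\le(n+1)\theta^N\,Z_{k_0+N}/Z_{k_0},\qquad 0\le j\le n.\tag{24}$$
If there is no pause, multiply the one-slot bounds over the block. These are $g_jq_k^{m_j}\le\theta$ for $d=0$ and (22) for $d=1$. If there is a pause, then $\mu\le\mu_*$ and $Z_{k_0+N}\ge(1-\beta)^NZ_{k_0}$, so (24) follows from the choice of $\mu_*$.

*Step 2: Contraction.* At the block starts up to and including the switch, define
$$\hat M_i=M_{iN}/Z_{iN},\qquad \hat V_i=\hat M_iV_{iN}^r.$$
We have $M_{k_0+N}=\gamma^N\mu M_{k_0}$, so (24) with $j=0$ gives $\hat M_{i+1}\le\hat M_i/2$. Next, raise (16) to the power $r$ and use $(y+z)^r\le y^r+z^r$. By (23) and (24),
$$\hat V_{i+1}\le C_\nu\theta^{-N/2}\frac{Z_{iN}}{Z_{(i+1)N}}\max_{j\ge1}\big(g_j^N\mu^{m_j}\big)\hat V_i+W_N^r\hat M_{i+1}\le\tfrac12\hat V_i+W_N^r\hat M_{i+1}.$$
By induction,
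$$\hat M_i\le2^{-i},\qquad \hat V_i\le2^{-i}(V_0^r+iW_N^r).\tag{25}$$

*Step 3: Energy in one active phase.* Let $\bar Z_T=1+s\sum_{k<T}M_kb_k$. Up to the switch, (20) and the pause rule give
$$0<Z_T\le\bar Z_T-\sum_{k<T}M_kP_k.$$
After a switch at $k_0$, the weight $M_k$ at least halves in each slot. The remaining energy is therefore at most $2Kb_{\max}M_{k_0}\le Z_{k_0}$. Hence, for every $T$,
$$\sum_{k<T}M_kP_k\le\bar Z_T.\tag{26}$$

By (25) and the same halving, $M_k\le2^{-\lfloor k/N\rfloor}\bar Z_k$ for all $k$. Also $M_k\le1$. For every integer $i\ge0$, it follows that
$$\bar Z_T=1+s\sum_{k<T}M_ka_k+s\sum_{k<T}M_k\le1+s\sum_{k<T}M_ka_k+siN+2sN2^{-i}\bar Z_T.$$
Fix $s'\in(s,\bar s)$ and choose $i$ with $1-2sN2^{-i}\ge s/s'$. Then
$$\bar Z_T\le C_0+s'\sum_{k<T}M_ka_k,\tag{27}$$
where $C_0=(s'/s)(1+siN)$ does not depend on $T_0$ or $a_{\max}$.

*Step 4: Error in one active phase.* Suppose first that $a_{\max}<\infty$. At a block start before the switch, $\hat M_i>1/(2Kb_{\max})$, so (25) gives $V_{iN}\le Cb_{\max}^{1/r}$. By (16), this bound also holds at the switch, with a larger constant. At all these times,
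$$M_{iN}V_{iN}=Z_{iN}\hat V_iV_{iN}^{1-r}\le C(1+i)2^{-i}\,b_{\max}^{1/r-1}\bar Z_{iN}.$$
For $r=1$, this inequality needs no bound on $V_{iN}$ and remains valid when $a_{\max}=\infty$.

In every slot,
$$M_{k+1}\le M_k,\qquad M_{k+1}V_{k+1}\le M_k\big(\|A\|^2V_k+\operatorname{tr}W\big).$$
After the switch, both right sides may be multiplied by $F(K)$. The sum of $M_kV_k$ over a block, or over the whole period after the switch, is thus at most $C$ times the value of $M_k(1+V_k)$ in its first slot. Summing these bounds gives
$$\sum_{k<T}M_kV_k\le Cb_{\max}^{1/r-1}\bar Z_T.\tag{28}$$

*Step 5: Summation over cycles.* Return to the original clock, and let $\tau_1<\tau_2<\cdots$ be the starts of the active phases. Each is preceded by its own $T_0$ silent slots, so on every sample path
$$\sum_{i:\,\tau_i<T}\gamma^{\tau_i}\le\Gamma_T/T_0.$$
Under the conditioning of Section IV-B, apply (26)–(28) to the $i$th phase with horizon $T-\tau_i$. Multiply by $\gamma^{\tau_i}$, take expectations and sum over $i$. In the silent slots, the conditional second moment of the error is bounded by a constant depending on $T_0$. We obtain
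$$\langle p\rangle\le\frac{C_0}{T_0}+s'\langle a\rangle,\qquad \langle|e|^2\rangle\le Cb_{\max}^{1/r-1}\big(1+\langle a\rangle\big).\tag{29}$$
Since $s'\bar a<\bar p$, a sufficiently large $T_0$ makes the design feasible. The cost bound follows from (13).

*Step 6: Peak power.* Consider a slot under (14) that is not paused. Then $\Pr(U\le\mu_*/2\mid\mathcal O_k)\le1/2$, so $\mathbf E[U^{2/\nu}\mid\mathcal O_k]\ge\mu_*/4$ and $p_k\le4P_k/\mu_*$.

For $d=0$, we have $P_k\le sb_{\max}$. For $d=1$, we have $P_k\le Z_k/M_k$, where $M_k\ge\gamma^N\mu_*M_{k_0}$. Since the switch has not occurred, (20) gives $Z_k\le(2K+Ns)b_{\max}M_{k_0}$. In both cases $p_k\le Cb_{\max}$, and this also holds after the switch. ∎

## V. Critical ratio and cost growth

For $s>0$, define
$$\Phi_d(s)=\gamma\max_{1\le j\le n}\ \max_{t\in\mathcal T_d}\ t\,\Lambda_j^2F(ts)^{1+2/j},\tag{30}$$
$$\chi_d(s)=\max_{1\le j\le n}\ \max_{t\in\mathcal T_d}\ \frac{\log^+\!\big(\Lambda_j^2F(ts)^{2/j}\big)}{-\log\big(\gamma tF(ts)\big)}.\tag{31}$$
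The expressions being maximized are continuous in $(s,t)$ and tend to zero as $t\to0$, uniformly in $s$. Hence the maxima are attained and both functions are continuous. Comparing the expressions for each $(j,t)$ shows that $\Phi_d(s)-1$ and $\chi_d(s)-1$ have the same sign.

The function $\Phi_d$ decreases strictly from $\gamma\rho^2$ to zero. When $\gamma\rho^2>1$, the equation $\Phi_d(s)=1$ therefore has a unique root $s_d^*$, which we call the *critical ratio*. The following theorem solves Problems 1 and 2.

**Theorem 1.** Consider the system (1), (3), (4) under Assumptions 1 and 2, with $d\in\{0,1\}$, $\gamma\in(0,1]$ and $\bar s=\bar p/\bar a$.

1. If $\Phi_d(\bar s)<1$, then $J_d^*(\infty)<\infty$. In particular, $J_d^*(a_{\max})$ is bounded uniformly in $a_{\max}$.
2. If $\Phi_d(\bar s)>1$, then $J_d^*(\infty)=\infty$.
3. For every $\bar s>0$,
$$\lim_{a_{\max}\to\infty}\frac{\log J_d^*(a_{\max})}{\log a_{\max}}=\big(\chi_d(\bar s)-1\big)^+.\tag{32}$$

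**Proof.** Let $r\in(0,1]$ satisfy $r\chi_d(\bar s)<1$. By continuity, $r\chi_d(s)<1$ for some $s<\bar s$, and this implies (11). If $\Phi_d(\bar s)<1$, we may take $r=1$, and Proposition 2 proves claim 1. In general, Proposition 2 bounds the upper limit in (32) by $1/r-1$. Letting $1/r$ decrease to $\max\{1,\chi_d(\bar s)\}$ gives the upper bound in claim 3.

For the lower bound, fix $s>\bar s$, $t\in\mathcal T_d$ and $j$ with $\Lambda_j>0$, and let $q=F(ts)$. The largest $\ell$ satisfying (7) is
$$\ell=(1+o(1))\,\frac{\log a_{\max}}{-\log(\gamma tq)}.$$
By (8), the lower limit in (32) is at least
$$\frac{\log(\Lambda_j^2q^{2/j})}{-\log(\gamma tq)}-1.$$
It is also nonnegative, because $J_d^*$ is bounded away from zero. Maximizing over $(j,t)$ and letting $s\downarrow\bar s$ completes claim 3.

If $\Phi_d(\bar s)>1$, the limit (32) is positive. Claim 2 then follows from monotonicity in $a_{\max}$. ∎

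For the average cost with immediate measurement ($\gamma=1$, $d=0$), the critical ratio is given by
$$F(s_0^*)=\min_{1\le j\le n}|\lambda_1\cdots\lambda_j|^{-2/(j+2)},\tag{33}$$
where a zero product contributes $+\infty$. For a scalar plant, the right side is $\rho^{-2/3}$, whereas the critical probability for i.i.d. losses is $\rho^{-2}$.

**Remark 1.** The design with $r=1$ and no switch needs no statistical model of the attack and no bound on its strength. For every $s'$ with $\Phi_d(s')<1$ and every $\varepsilon>0$, the derivation of (29) gives one co-design with $\langle p\rangle\le s'\langle a\rangle+\varepsilon$ and cost at most $C(1+\langle a\rangle)$, under every attack based on $\mathcal I_k^a$.

We next compare with variance-based scheduling. Define
$$\Phi_d^{\rm v}(s)=\gamma\rho^2\max_{t\in\mathcal T_d}tF(ts),\qquad \chi_d^{\rm v}(s)=\max_{t\in\mathcal T_d}\frac{2\log\rho}{-\log(\gamma tF(ts))}.$$
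As before, $\Phi_d^{\rm v}$ decreases continuously and strictly from $\gamma\rho^2$ to zero, and $\Phi_d^{\rm v}-1$ has the sign of $\chi_d^{\rm v}-1$.

**Theorem 2.** In the setting of Theorem 1, suppose that $\gamma\rho^2>1$, and let $s_d^{\rm v}$ be the root of $\Phi_d^{\rm v}(s)=1$. Then $s_d^*<s_d^{\rm v}$, and the following hold.

1. For every $\bar s<s_d^{\rm v}$,
$$\liminf_{a_{\max}\to\infty}\frac{\log J_d^{\rm v}(a_{\max})}{\log a_{\max}}\ge\chi_d^{\rm v}(\bar s)-1>\big(\chi_d(\bar s)-1\big)^+.$$
Hence $J_d^{\rm v}/J_d^*$ grows at least as a positive power of $a_{\max}$.
2. For $s_d^*<\bar s<s_d^{\rm v}$, we have $J_d^*(\infty)<\infty$ and $J_d^{\rm v}(\infty)=\infty$.

**Proof.** For all $j$, $t$ and $s>0$, we have $\Lambda_j^2F(ts)^{2/j}<\rho^2$. Since the maxima are attained, $\Phi_d<\Phi_d^{\rm v}$ and $\chi_d<\chi_d^{\rm v}$. In particular, $s_d^*<s_d^{\rm v}$.

The first inequality in claim 1 follows from (9), with $\ell$ chosen as in the proof of Theorem 1. The second holds because $\chi_d^{\rm v}(\bar s)$ exceeds both $1$ and $\chi_d(\bar s)$. Claim 2 follows from claim 1 and Theorem 1. ∎

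**Remark 2.** Theorem 1 also quantifies the value of measuring the attack before transmitting. For a scalar plant,
$$\Phi_1(s)=\frac{\gamma\rho^2}{s}\max_{0<y\le s}yF(y)^3.$$
The function $yF(y)^3$ is log-concave in $\sqrt y$. Its maximizer is $y^*\approx0.316/\alpha$, and its maximum is about $0.0598/\alpha$. If $1<\gamma\rho^2\le F(y^*)^{-3}\approx5.28$, then $s_1^*=s_0^*$, so the delay does not change the critical ratio. Beyond this value, $s_1^*=\gamma\rho^2y^*F(y^*)^3$ grows quadratically in $\rho$, while $s_0^*\sim\frac4{3\alpha}\log\rho$.

## VI. Numerical example

We evaluate the formulas for the example of [1], with $A=\operatorname{diag}\{1.3,-1.1\}$ and $\alpha=3$. All the ratios below are smaller than $y^*\approx0.105$. Since $yF(y)^m$ increases on $[0,y^*]$ for every $m\le3$, they are the same for $d=0$ and $d=1$.

| $\gamma$ | Maximizing $j$ in (30) | $F(s_d^*)$ | $s_d^*$ | $F(s_d^{\rm v})$ | $s_d^{\rm v}$ |
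|---|---|---|---|---|---|
| 1 | 2 | 0.836 | 0.0142 | 0.592 | 0.0959 |
| 0.9 | 1 | 0.870 | 0.0090 | 0.657 | 0.0655 |

In both cases, a variance-based scheduler needs more than 6.7 times the critical power to keep the cost bounded. For the average cost, the critical ratio is set by the product of both eigenvalues, so the spectral radius alone does not determine it.

The two classes also differ below the critical ratio. For $\gamma=1$, $d=0$ and $\bar s=0.01$, the minimax cost grows in $a_{\max}$ with exponent approximately $0.55$. The lower bound on the variance-based exponent is approximately $2.55$.

## VII. Conclusion

We have determined the critical power ratio for control under an adaptive DoS attacker that observes delivered packets and acknowledgments, but not undelivered states or transmission powers. We have also found the exact exponent with which the minimax cost grows in the attacker's peak power. The results cover discounted and average costs, with the attack energy measured immediately or one step late. They show that state-based scheduling strictly enlarges the set of plants that can be stabilized with a given budget.

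The proposed co-design is optimal in the threshold and the exponent. We do not claim that it minimizes the cost for a given $a_{\max}$, and its constants have not been optimized. At the critical ratio itself, (32) shows that the cost grows more slowly than any power, but does not decide whether it is bounded. The critical ratio for a scheduler that never learns the attack energy also remains open, although the lower bounds for $d=1$ apply to it.
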